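# Distribution-Free Confidence Intervals for Kernel Methods with Oracle Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy is lost when the uncertainty of a kernel estimate is quantified without a noise model. We construct confidence intervals for function values and other linear functionals on an RKHS ball. They are valid at every sample size for all independent, symmetric noises, without moment or scale assumptions. For every continuous kernel on a compact space and every i.i.d. symmetric noise with finite Fisher information, they are asymptotically as short as any equal-tailed interval can be when the noise density is known, including the constant. This holds for every input sequence along which consistent inference is possible. We also identify the bounded kernels for which distribution-free validity costs nothing: they are exactly those whose feature vectors form a totally bounded set. For every other bounded kernel, the loss can exceed any given factor.

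## 1 Introduction

Error bars for kernel methods usually rest on a Gaussian noise model. Csáji and Kis (2019) showed that symmetry of the noise is enough for exact finite-sample coverage. They perturb the residuals in the gradient of the objective, extending the Sign-Perturbed Sums (SPS) method of Csáji et al. (2015). Their regions were wider than those of Gaussian process (GP) regression in experiments. They left open the consistency of the regions, their size, and their efficient outer approximation for non-quadratic objectives.

Later work gives partial answers. In fixed dimension, SPS regions approach the classical least-squares ellipsoids (Weyer et al., 2017), and their ridge variants have finite-sample size bounds under sub-Gaussian noise (Szentpéteri and Csáji, 2026). Csáji and Horváth (2026) prove consistency of confidence bands for band-limited functions, assuming finite variance and a known input distribution. Sign tests give distribution-free bands under shape constraints (Dümbgen and Johns, 2004).

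Optimal lengths are known under stronger noise assumptions. For Gaussian noise of known variance, they are given by a modulus of continuity (Donoho, 1994; Armstrong and Kolesár, 2018). Bounds of the same order hold for a known sub-Gaussian constant (Vakili et al., 2021). For other known, regular densities, the inverse Fisher information takes the place of the variance (Grama and Nussbaum, 2002). In parametric models, this information bound can be reached without knowing the symmetric density (Stein, 1956; Stone, 1975; Bickel, 1982), but the resulting guarantees are asymptotic.

We ask whether a *single* interval can be valid for all symmetric noises at every sample size and still match an oracle that knows the noise density. The answer depends only on the geometry of the kernel. It is yes if the feature vectors form a totally bounded set (Theorem 4), and no for every other bounded kernel (Theorem 5). For all bounded kernels we also prove a finite-sample bound that is optimal up to a universal constant when the noise scale is at least the signal bound (Theorem 3). The intervals are computed by convex optimization.

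Several ingredients are known. The center of our interval is a one-step estimate (Bickel, 1975) that combines a preliminary fit with minimax linear weights, as in Hirshberg and Wager (2021). The loss is learned by score matching (Cox, 1985; Hyvärinen, 2005). What is new is a computable bound on the one-step remainder that holds for every symmetric noise, and the proof that this bound is negligible exactly for the kernels where the oracle can be matched.

## 2 Preliminaries

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of a kernel $k$ on $\mathcal X$, with unit ball $\mathcal F$ and features $\phi_x=k(\cdot,x)$. We identify a bounded linear functional with its representer $L\in\mathcal H\setminus\{0\}$ and write $Lf=\langle L,f\rangle$. Evaluation at $x$ corresponds to $L=\phi_x$.

We call $k$ *totally bounded* if, for every $\rho>0$, the set $\{\phi_x:x\in\mathcal X\}$ is covered by finitely many sets of diameter at most $\rho$. Every continuous kernel on a compact space is totally bounded. The Gaussian and Matérn kernels on the whole of $\mathbb R^d$ are not.

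Given inputs $x_1,\dots,x_n$, put $\phi_t=\phi_{x_t}$. For a positive definite operator $A$, put $\|g\|_A^2=\langle g,Ag\rangle$. If $A\succeq\sum_{t\in S}|w_t|\,\phi_t\otimes\phi_t$, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_{t\in S}w_tc_t\phi_t\Big\|_{A^{-1}}^2\le\sum_{t\in S}|w_t|c_t^2. \tag{1}$$

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. We use four standard facts.

**(F1)** If $X_t$ are independent, centered elements of a Hilbert space with $\|X_t\|\le c_t$, then $\|\sum X_t\|^2\le2\ell\sum c_t^2$ with probability at least $1-2e^{-\ell}$ (Pinelis, 1994, Theorem 3.5).

**(F2)** For independent random signs $\xi_t$ and $z\ge 0$, the probability that $\sum\xi_tv_t>z\|v\|_2$ is at most $e^{-z^2/2}$ (Hoeffding). It is also at most $1-\Phi(z)+\|v\|_\infty/\|v\|_2$ (Berry–Esseen).

**(F3)** If $X_t\in[0,c]$ are independent, then $(\sum X_t)^{1/2}\le(\sum\mathbb EX_t)^{1/2}+\sqrt{c\ell}$ with probability at least $1-e^{-\ell}$ (Bernstein).

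**(F4)** Suppose that $\log(dQ_n/dP_n)$ converges in law to $N(-v/2,v)$ under $P_n$. If $\limsup Q_n(E_n)\le\alpha$, then $\limsup P_n(E_n)\le\Phi(\sqrt v-z_\alpha)$ (van der Vaart, 1998, Chapter 15). The hypothesis holds in the following two cases.

- $P_n$ is the law of an i.i.d. sample with finite Fisher information $\mathcal I$ for location. $Q_n$ shifts its coordinates by numbers $a_{nt}$ with $\max_t|a_{nt}|\to0$ and $\mathcal I\sum_ta_{nt}^2\to v$ (Hájek and Šidák, 1967, Chapter VI).
- $P_n$ and $Q_n$ are laws of i.i.d. samples at parameters $0$ and $n^{-1/2}$ of a family that is differentiable in quadratic mean, with information $v$ (van der Vaart, 1998, Theorem 7.2).

## 3 Confidence Intervals for Kernel Methods

### 3.1 Main Assumptions

We observe $y_t=f_*(x_t)+\varepsilon_t$ for $t=1,\dots,n$.

**Assumption 1.** *We have $k(x,x)\le1$ for all $x$, and $f_*\in\mathcal F$.*

Any bounded kernel with a known norm bound reduces to this case by rescaling. Some restriction on $f_*$ is unavoidable (cf. Baraud, 2004). Suppose that a region covers the vector of noise-free outputs with probability $1-\alpha$ for every function and every symmetric noise. Zero noise is symmetric, so the region also contains $y$ with probability at least $1-\alpha$. Its diameter is therefore at least $\|\varepsilon\|_2$ with probability at least $1-2\alpha$. In particular, the regions of Csáji and Kis (2019), which allow every $f_*$, cannot shrink to a point.

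**Assumption 2.** *The inputs are deterministic. The noises are independent, and each is symmetric about zero.*

Random inputs that are independent of the noise are covered by conditioning. The noises may have different distributions. Coverage will require only Assumptions 1 and 2.

**Definition 1.** Let $0<\alpha<1/2$. An interval $[U^-,U^+]$ is *$\alpha$-honest* for a family of noise distributions if
$$\mathbb P(Lf_*<U^-)\le\alpha\quad\text{and}\quad\mathbb P(Lf_*>U^+)\le\alpha$$
for every $f_*\in\mathcal F$ and every member of the family. It is *distribution-free* if the family consists of all noises allowed by Assumption 2.

To compare lengths with an oracle, we evaluate the intervals under the following noises.

**Assumption 3.** *The noises are i.i.d. with an absolutely continuous, symmetric density $p$, and $\mathcal I=\int(p')^2/p<\infty$.*

This includes the Gaussian, Laplace, Student and Cauchy densities, as well as multimodal ones. No moments are required.

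### 3.2 The Oracle Benchmark

For $w\in\mathbb R^n$, the linear estimate $\sum w_ty_t$ has worst-case bias $b(w)=\|L-\sum w_t\phi_t\|$. The *modulus of continuity* is
$$\omega_L(r)=\max\Big\{Lf:\ f\in\mathcal F,\ \sum_tf(x_t)^2\le r^2\Big\}=\min_w\big\{b(w)+r\|w\|_2\big\}. \tag{2}$$
The second equality is minimax duality (Donoho, 1994). The modulus is positive, and $\omega_L(cr)\le\max(1,c)\,\omega_L(r)$. It is within a factor $\sqrt2$ of the GP posterior standard deviation of $Lf$ for prior covariance $k$ and noise variance $r^2$.

Fix a maximizer $f_{L,r}$ in (2), and call a minimizer $w$ *optimal for $r$*. The chain
$$Lf_{L,r}\le b(w)+\sum_t w_tf_{L,r}(x_t)\le b(w)+r\|w\|_2$$
consists of equalities. Hence either $w=0$ or $f_{L,r}(x_t)=rw_t/\|w\|_2$ for all $t$. In both cases,
$$\|w\|_2\le\frac{\omega_L(r)}r,\qquad\|w\|_\infty\le\frac{\omega_L(r)}{r^2}\max_t|f_{L,r}(x_t)|. \tag{3}$$

In asymptotic statements, $k$, $p$ and $\alpha$ are fixed. The inputs, $f_*$, and a finite set $\mathcal L_n$ of target functionals may change with $n$. Put
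$$\beta_n=\alpha/|\mathcal L_n|,\qquad \zeta_n=z_{\beta_n},\qquad\omega_L^*=\omega_L\big(\zeta_n/\sqrt{\mathcal I}\big).$$

**Assumption 4.** *For every $\sigma>0$, we have $\eta_n(\sigma):=\max_{L\in\mathcal L_n}\max_t|f_{L,\zeta_n\sigma}(x_t)|\to0$.*

This is a Lindeberg-type condition: no single observation dominates the optimal estimate. Section 6 shows that it holds automatically in the main cases of interest.

**Theorem 1.** *Let $\mathcal L_n$ consist of one functional $L$, and let Assumptions 1–4 hold. Consider intervals that are $\alpha$-honest for the single density $p$. For $f_*=0$ and every $c\in(0,1)$, their half-length $h$ satisfies*
$$\limsup_{n\to\infty}\mathbb P(h\le c\,\omega_L^*)\le2\Phi\big(-(1-c)z_\alpha\big)<1.$$
*If $p$ is Gaussian, the bound holds for every $n$, without Assumption 4.*

*Proof.* Take $c<c'<1$ and $f=c'f_{L,r}$ with $r=z_\alpha/\sqrt{\mathcal I}$. Then $Lf=c'\omega_L^*$, so the event $\{U^+\le c\,\omega_L^*\}$ has probability at most $\alpha$ under $f$. Also, $\mathcal I\sum f(x_t)^2\le(c'z_\alpha)^2$. Apply (F4) along subsequences, or the Neyman–Pearson lemma in the Gaussian case. Under $f_*=0$, the event then has limiting probability at most $\Phi(-(1-c')z_\alpha)$.

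The same holds for $\{U^-\ge-c\,\omega_L^*\}$. One of these two events occurs whenever $h\le c\,\omega_L^*$. Let $c'\downarrow c$. ∎

Thus even an oracle cannot guarantee a half-length below $\omega_L^*$ by any constant factor.

## 4 Non-Asymptotic, Distribution-Free Construction

For $M\ge1$, let $\Psi_M$ be the set of odd $C^1$ functions $\psi$ whose derivative is $(1/M)$-Lipschitz and vanishes outside $[-M,M]$. Such functions satisfy $|\psi'|\le1$ and $|\psi|\le M$.

In this section the following are deterministic: a level $\beta\in(0,1/2)$, a number $\delta\in(0,\beta/3]$, a score $\psi\in\Psi_M$, weights $w\in\mathbb R^n$, and a parameter $\lambda>0$. Put $\ell=\log(2/\delta)$ and $\tau=M+4$.

### 4.1 Localization

Let $\rho_\tau$ be the Huber loss, whose derivative $\chi$ clips its argument to $[-\tau,\tau]$. Compute
$$\hat f\in\operatorname*{argmin}_{f\in\mathcal F}\sum_t|w_t|\,\rho_\tau\big(y_t-f(x_t)\big),\qquad e_t=y_t-\hat f(x_t). \tag{4}$$
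Write $\Delta=\hat f-f_*$ and $\Delta_t=\Delta(x_t)$, so that $\varepsilon_t=e_t+\Delta_t$.

Let $S=\{t:|y_t|\le M+1\}$. For $t\notin S$, the numbers $e_t$ and $\varepsilon_t$ lie outside $[-M,M]$ on the same side. Therefore
$$\psi(e_t)=\psi(\varepsilon_t),\qquad\psi'(e_t)=\psi'(\varepsilon_t)=0\qquad(t\notin S). \tag{5}$$
For positive definite $W$, define
$$\Gamma(W)=8\lambda+2\tau^2\ell\sum_tw_t^2\|\phi_t\|_{W^{-1}}^2.$$
Finally, put
$$\hat V=\lambda\,\mathrm{Id}+\sum_{t\in S}|w_t|\,\phi_t\otimes\phi_t,\qquad\hat\Gamma=\Gamma(\hat V).$$

**Lemma 1.** *Under Assumptions 1 and 2, and for any $\delta\in(0,1)$, we have $\|\Delta\|_{\hat V}^2\le\hat\Gamma$ with probability at least $1-\delta$. If $w\ne0$ and $\lambda=\tau\sqrt\ell\,\|w\|_2/2$, then*
$$\hat\Gamma\le\Gamma(\lambda\,\mathrm{Id})\le40M\sqrt\ell\,\|w\|_2.$$

*Proof.* The set $S$ depends on the signs of the noises, so we first enlarge it. Let $S_0=\{t:|\varepsilon_t|\le M+2\}\supseteq S$, and define $V_0\succeq\hat V$ by summing over $S_0$.

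Optimality in (4) gives $\sum|w_t|\chi(\varepsilon_t-\Delta_t)\Delta_t\ge0$. With $g=\sum|w_t|\chi(\varepsilon_t)\phi_t$, this reads
$$\sum_t|w_t|\big[\chi(\varepsilon_t)-\chi(\varepsilon_t-\Delta_t)\big]\Delta_t\le\langle g,\Delta\rangle.$$
Every term on the left is nonnegative. Since $|\Delta_t|\le2$, the term equals $|w_t|\Delta_t^2$ for $t\in S_0$. As $\|\Delta\|\le2$, we obtain
$$\|\Delta\|_{V_0}^2\le4\lambda+\|g\|_{V_0^{-1}}\|\Delta\|_{V_0},$$
and hence $\|\Delta\|_{V_0}^2\le8\lambda+\|g\|_{V_0^{-1}}^2$.

Condition on the magnitudes $|\varepsilon_t|$. Then $V_0$ is fixed, and the terms of $g$ are independent and centered. By (F1), $\|\Delta\|_{V_0}^2\le\Gamma(V_0)$ with probability at least $1-\delta$. On this event,
$$\|\Delta\|_{\hat V}^2\le\|\Delta\|_{V_0}^2\le\Gamma(V_0)\le\hat\Gamma.$$
The last claim follows from $\hat V\succeq\lambda\,\mathrm{Id}$, $\|\phi_t\|\le1$ and $\tau\le5M$. ∎

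### 4.2 Perturbed Gradients

Our test statistic is $Z=\sum w_t\psi(\varepsilon_t)$. Up to sign, it is a directional derivative, at the true outputs, of the objective whose loss has derivative $\psi$. Given the magnitudes of the noises, $Z$ has the same law as its sign-perturbed versions. We bound the quantile of that law using
$$\hat s=\min\Big\{M\|w\|_2,\ \Big(\sum_tw_t^2\psi(e_t)^2\Big)^{1/2}+\big(\|w\|_\infty\hat\Gamma\big)^{1/2}\Big\},$$
$$u(s)=\min\Big\{s\sqrt{2\log\tfrac1{\beta-\delta}},\ \ z_{\beta-2\delta}\,s+\sqrt{2\ell}\,M\|w\|_\infty/\delta\Big\}.$$

For $\mu\ge0$, define
$$T(\mu)=\sum_tw_t\big[\hat f(x_t)+\mu\psi(e_t)\big],\qquad G(\mu)=\sum_tw_t\big[1-\mu\psi'(e_t)\big]\phi_t,$$
$$h(\mu)=b(w)+\mu\Big(u(\hat s)+\frac{\hat\Gamma}{2M}\Big)+\sqrt{\hat\Gamma}\,\|G(\mu)\|_{\hat V^{-1}}.$$
Let $\hat\mu$ minimize the convex function $h(\mu)$, and put $h=h(\hat\mu)$. The confidence interval is
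$$\big[\,T(\hat\mu)-h,\ T(\hat\mu)+h\,\big]. \tag{6}$$
All of these quantities can be computed from the Gram matrix of $L,\phi_1,\dots,\phi_n$.

### 4.3 Honest Confidence

**Theorem 2.** *Under Assumptions 1 and 2, interval (6) is distribution-free and $\beta$-honest for every $n$.*

*Proof.* Let $v_t=w_t\psi(\varepsilon_t)$ and condition on the magnitudes. We claim that each of the events $\{\pm Z>u(\|v\|_2)\}$ has probability at most $\beta-\delta$. For the first term in the definition of $u$, this is Hoeffding's inequality. For the second term, use Berry–Esseen if $\|v\|_2\ge M\|w\|_\infty/\delta$, and Hoeffding's inequality otherwise.

Now work on the event of Lemma 1, where $\sum_{t\in S}|w_t|\Delta_t^2\le\hat\Gamma$. By (5), we have $\|v\|_2\le\hat s$, so $u(\|v\|_2)\le u(\hat s)$. By (5) and Taylor's theorem,
$$R=\sum_tw_t\big[\psi(\varepsilon_t)-\psi(e_t)-\psi'(e_t)\Delta_t\big]\quad\text{satisfies}\quad|R|\le\frac{\hat\Gamma}{2M}.$$
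For every $\mu\ge0$, we have the identity
$$T(\mu)-Lf_*=\Big\langle\sum_tw_t\phi_t-L,\ f_*\Big\rangle+\mu(Z-R)+\langle G(\mu),\Delta\rangle.$$
The first term is at most $b(w)$ in absolute value, and the last is at most $\sqrt{\hat\Gamma}\,\|G(\mu)\|_{\hat V^{-1}}$.

Thus, outside an event of probability at most $(\beta-\delta)+\delta$, we have $T(\mu)-Lf_*\le h(\mu)$ simultaneously for all $\mu\ge0$. The other side is symmetric. ∎

### 4.4 Finite-Sample Length

**Lemma 2.** *Let Assumptions 1 and 2 hold, with identically distributed noises and $a=\mathbb E\psi'(\varepsilon_1)>0$. Let $W$ be deterministic and positive definite. With probability at least $1-2\delta$, the event of Lemma 1 holds and*
$$\hat V\succeq W\quad\Longrightarrow\quad h\le b(w)+\frac1a\Big(u(\hat s)+\frac{4\,\Gamma(W)}M\Big).$$

*Proof.* Use $h\le h(1/a)$ and the decomposition
$$a\,G(1/a)=\sum_tw_t\big[a-\psi'(\varepsilon_t)\big]\phi_t+\sum_{t\in S}w_t\big[\psi'(\varepsilon_t)-\psi'(e_t)\big]\phi_t.$$
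By (F1), with probability at least $1-\delta$, the $W^{-1}$-norm of the first sum is at most $2\sqrt{\Gamma(W)}/\tau$. By (1), on the event of Lemma 1, the $\hat V^{-1}$-norm of the second sum is at most $\sqrt{\hat\Gamma}/M$. If $\hat V\succeq W$, then $\hat V^{-1}\preceq W^{-1}$ and $\hat\Gamma\le\Gamma(W)$. Substituting these bounds into $h(1/a)$ proves the claim. ∎

**Theorem 3.** *Let Assumptions 1 and 2 hold, with identically distributed noises and $\mathbb P(|\varepsilon_1|\le M/2)\ge1/2$. Take $\delta=\beta/3$, $\psi'(y)=(1-|y|/M)_+$, weights $w$ optimal for $r=M\sqrt\ell$, and $\lambda=\tau\sqrt\ell\,\|w\|_2/2$. Then, with probability at least $1-\beta$,*
$$h\le650\;\omega_L\Big(M\sqrt{\log(6/\beta)}\Big).$$

If $w=0$, we use the interval $[-\|L\|,\|L\|]$, for which the bound is immediate.

*Proof.* We have $a\ge1/4$ and $u(\hat s)\le\sqrt{2\ell}\,M\|w\|_2$. Lemma 2 with $W=\lambda\,\mathrm{Id}$, together with Lemma 1, gives
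$$h\le b(w)+4(\sqrt2+160)M\sqrt\ell\,\|w\|_2.$$
Now apply (2). ∎

Theorem 3 places no condition on the inputs or on $n$. Its noise class contains $N(0,M^2/4)$. By Theorem 1 with $c=1/2$, the bound is therefore minimax optimal up to a universal constant for all $\beta\le0.05$. A poor choice of $M$ affects the length but never the coverage.

## 5 The Price of Distribution-Free Validity

### 5.1 Learning the Score

Let $k$ be totally bounded, and let $N(M)$ sets of diameter at most $M^{-3}$ cover its features. The exponents below are chosen to keep the proof short. Coverage holds for any other choice.

1. Put $\mathcal G_M=\{j/M:j=1,\dots,M^2\}$. Let $M$ be the largest integer with $M\ge4$, $M^{24}\le n$ and
$$M^{25}N(M)\max_{\sigma\in\mathcal G_M}\eta_n(\sigma)\le1. \tag{7}$$
If there is none, return $[-\|L\|,\|L\|]$ for each $L$.

2. Use the first $m=M^{24}$ observations as a pilot sample. Fit (4) to them with unit weights. Let $\tilde\psi$ maximize, to within $1/M$, the concave criterion
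$$\hat J(\psi)=\frac1m\sum_{t\le m}\big[2\psi'(e_t)-\psi(e_t)^2\big]\quad\text{over }\psi\in M^2\Psi_M.$$
Let $\hat\sigma$ be the point of $\mathcal G_M$ nearest to $\max\{\hat J(\tilde\psi),M^{-2}\}^{-1/2}$.

3. For each $L\in\mathcal L_n$, let $w^\circ$ be optimal for $r=\zeta_n\hat\sigma$. Obtain $w$ from $w^\circ$ by setting the first $m$ coordinates to zero. Return (6) with
$$\beta=\beta_n,\qquad\delta=\beta_n/M,\qquad\psi=\tilde\psi/M^2,\qquad\lambda=\omega_L(\zeta_n\hat\sigma)/M^2.$$

The procedure uses no information about the noise distribution. Under Assumption 4, each fixed $M$ eventually satisfies (7), so $M\to\infty$.

**Lemma 3.** *Under Assumptions 1–4, $\int\tilde\psi'p$, $\int\tilde\psi^2p$ and $\hat\sigma^{-2}$ all converge to $\mathcal I$ in probability.*

*Proof.* Let $\psi_p=-p'/p$. Integration by parts gives $\int\psi'p=\int\psi\,\psi_p\,p$ for $\psi\in M^2\Psi_M$. Hence
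$$J(\psi):=\int(2\psi'-\psi^2)\,p=\mathcal I-\int(\psi-\psi_p)^2p.$$
The odd function $\psi_p$ can be approximated in $L^2(p)$ by smooth, odd, compactly supported functions. Each of these lies in $M^2\Psi_M$ for large $M$, so the supremum of $J$ over this class tends to $\mathcal I$.

For $\psi\in M^2\Psi_M$, the function $2\psi'-\psi^2$ is $4M^5$-Lipschitz and has total variation at most $8M^6$. Lemma 1, with $\delta=1/M$ and the value of $\lambda$ given there, shows that
$$\sum_{t\le m,\ t\in S}\Delta_t^2\le40M\sqrt{m\log(2M)}$$
with probability tending to one. By (5) and Cauchy–Schwarz, replacing $e_t$ by $\varepsilon_t$ changes $\hat J$ by $O(M^{-1/2}\log^{1/4}M)$, uniformly in $\psi$.

The resulting average differs from $J(\psi)$ by at most $8M^6$ times the Kolmogorov distance between the empirical and true noise distributions. That distance is $O_{\mathbb P}(M^{-12})$. Therefore $\sup|\hat J-J|\to0$ in probability. It follows that $\hat J(\tilde\psi)\to\mathcal I$ and that $\tilde\psi\to\psi_p$ in $L^2(p)$, which proves the lemma. ∎

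### 5.2 Totally Bounded Kernels

Let $h_L$ denote the half-length returned for $L$.

**Theorem 4.** *Let $k$ be totally bounded.*

*(i) Under Assumptions 1 and 2, each interval of Section 5.1 is distribution-free and $\beta_n$-honest for every $n$. In particular, the intervals cover all their targets simultaneously with probability at least $1-2\alpha$.*

*(ii) If Assumptions 3 and 4 also hold, then for every $\gamma>0$,*
$$\inf_{f_*\in\mathcal F}\mathbb P\big(h_L\le(1+\gamma)\,\omega_L^*\ \text{ for all }L\in\mathcal L_n\big)\to1.$$

*Proof.* Part (i) is Theorem 2, applied conditionally on the pilot sample.

For (ii), take any sequence of true functions, and condition on a pilot sample for which the three limits of Lemma 3 are attained up to $o(1)$. Such samples have probability tending to one. Fix $L$, and write $\zeta=\zeta_n$ and $\omega=\omega_L(\zeta\hat\sigma)=(1+o(1))\,\omega_L^*$. Below, constants $C$ depend only on $\alpha$ and $p$, and all $o(1)$ terms are uniform in $L$.

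We have $\ell\le C\zeta^2\log M$. Lemma 3 gives
$$\frac1a\le CM^2,\qquad\frac{(\mathbb E\psi(\varepsilon_n)^2)^{1/2}}a=(1+o(1))\,\hat\sigma, \tag{8}$$
where $a$ and the expectation are computed with $\psi$ held fixed. By (3) and (7),
$$\|w^\circ\|_2\le\frac{C\omega}\zeta,\qquad\|w^\circ\|_\infty\le\frac{C\omega}{\zeta^2M^{25}N(M)}. \tag{9}$$
Discarding the pilot therefore costs little:
$$b(w)\le b(w^\circ)+m\|w^\circ\|_\infty=b(w^\circ)+o(\omega).$$

*The remainder.* This is the step that uses total boundedness. Put
$$V=\lambda\,\mathrm{Id}+\sum_t|w_t|\,\phi_t\otimes\phi_t,\qquad D=\sum_tw_t^2\|\phi_t\|_{V^{-1}}^2.$$
Partition the indices with $w_t\ne0$ into at most $N(M)$ groups whose features have diameter at most $M^{-3}$. For a group $A$, let
$$Q_A=\sum_{t\in A}|w_t|,\qquad\bar\phi_A=\frac1{Q_A}\sum_{t\in A}|w_t|\phi_t.$$
By (1), $\|\bar\phi_A\|_{V^{-1}}^2\le1/Q_A$. Hence $\|\phi_t\|_{V^{-1}}^2\le2M^{-6}/\lambda+2/Q_A$ for $t\in A$. Summing and using (9), we get
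$$D\le\frac{2\|w\|_2^2}{M^6\lambda}+2N(M)\|w\|_\infty\le\frac{C\omega}{\zeta^2M^4}. \tag{10}$$

For large $M$, each non-pilot index belongs to $S$ with probability at least $1/2$, so $\mathbb E\hat V\succeq V/2$. The operator $V^{-1/2}(\hat V-\mathbb E\hat V)V^{-1/2}$ is a sum of independent, centered terms. Their Hilbert–Schmidt norms are at most
$$|w_t|\,\|\phi_t\|_{V^{-1}}^2\le|w_t|\,\|\phi_t\|_{V^{-1}}/\sqrt\lambda.$$
By (F1) and (10), with probability at least $1-\delta$, the norm of the sum is at most $(2\ell D/\lambda)^{1/2}=o(1)$. On this event $\hat V\succeq V/4$, and
$$\hat\Gamma\le\Gamma(V/4)=8\lambda+8\tau^2\ell D\le C\omega M^{-2}\log M. \tag{11}$$
By (8), the remainder $4\Gamma(V/4)/(aM)$ in Lemma 2 is $o(\omega)$.

*The critical value.* If $\beta_n\ge1/M$, use the second term in the definition of $u$. Otherwise use the first term, together with $z_\beta\sim\sqrt{2\log(1/\beta)}$ as $\beta\to0$. In both cases, for large $M$,
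$$u(\hat s)\le(1+o(1))\,\zeta\hat s+M^4\|w\|_\infty.$$
By (5) and (F3), on the event of Lemma 1 and outside a further event of probability $\delta$,
$$\hat s\le\big(\mathbb E\psi(\varepsilon_n)^2\big)^{1/2}\|w\|_2+\sqrt\ell\,M\|w\|_\infty+2\big(\|w\|_\infty\hat\Gamma\big)^{1/2}.$$
Combining these bounds with (8), (9) and (11) gives
$$u(\hat s)/a\le(1+o(1))\,\zeta\hat\sigma\|w^\circ\|_2+o(\omega).$$

*Conclusion.* Lemma 2 with $W=V/4$ now yields
$$h_L\le b(w^\circ)+(1+o(1))\,\zeta\hat\sigma\|w^\circ\|_2+o(\omega)=(1+o(1))\,\omega,$$
outside an event of probability at most $4\delta$. Summed over $L\in\mathcal L_n$, these probabilities total at most $4\alpha/M\to0$. ∎

For a single functional, Theorems 1 and 4 match. Neither the unknown density nor the requirement of finite-sample validity for all symmetric noises costs anything to first order.

### 5.3 All Other Bounded Kernels

**Theorem 5.** *Suppose that $k(x,x)\le1$ and that $k$ is not totally bounded. For every $K>0$, there are a Cauchy density $p$, inputs, and single functionals $L=L_n$ satisfying Assumption 4 such that the following hold.*

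*(i) If $p$ is known, there are $\alpha$-honest intervals of half-length $(1+o(1))\,\omega_L^*$.*

*(ii) Under $f_*=0$ and noise density $p$, all distribution-free $\alpha$-honest intervals satisfy*
$$\limsup_{n\to\infty}\mathbb P(h\le K\omega_L^*)\le2\Phi(-z_\alpha/2)<1.$$

*Proof.* Some sequence of features has no norm-convergent subsequence. Pass to a subsequence that converges weakly to some $\phi$ and whose distance from $\phi$ tends to some $c\in(0,1]$. For each $n$, widely spaced terms of this sequence give $n$ inputs whose Gram matrix $\mathbf K$ is arbitrarily close to
$$\mathbf K_0=\|\phi\|^2\mathbf 1\mathbf 1^{\mathsf T}+c^2\,\mathrm{Id}.$$
Require $\|\mathbf K-\mathbf K_0\|\le c^2/2$, and take $L=n^{-1}\sum_t\phi_t$.

For $\mathbf K_0$, strict convexity and symmetry show that the maximizing values in (2) are all equal, hence at most $r/\sqrt n$. By continuity, we can take $\mathbf K$ so close to $\mathbf K_0$ that the maximizing values change by at most $1/n$ for all $r\in[1/n,n]$. Assumption 4 follows.

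Every vector of Euclidean norm at most $c/\sqrt2$ is interpolated by a member of $\mathcal F$. Let $p$ be the Cauchy density of scale $\sigma$, so that $\mathcal I=1/(2\sigma^2)$. For small $\sigma$, we then have $\omega_L^*=z_\alpha/\sqrt{n\mathcal I}$.

(i) Write $f_*(x_t)=Lf_*+d_t$. Then $\sum d_t=0$ and $\sum d_t^2\le2$. The sample median $\theta_0$ of the outputs satisfies $\theta_0-Lf_*=O_{\mathbb P}(n^{-1/2})$, uniformly in $f_*$. The Cauchy score $\psi_p$ has bounded derivatives, so Taylor's theorem gives
$$\theta_0+\frac1{n\mathcal I}\sum_t\psi_p(y_t-\theta_0)=Lf_*+\frac1{n\mathcal I}\sum_t\psi_p(\varepsilon_t)+O_{\mathbb P}(1/n),$$
again uniformly. The normal interval around this estimate becomes $\alpha$-honest after enlargement by a factor $1+o(1)$.

(ii) The idea is to let the signal depend on the noise magnitudes. For an even, smooth, compactly supported function $g$, put
$$v(g)=\int\frac{((gp)')^2}p.$$
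First let $\sigma=1$, and take $g(y)=g_0(y/R)/p(y)$, where $g_0\ge0$ is a fixed even bump. Then $\int gp$ is of order $R$, while $v(g)=O(R)$. Taking $R$ large and multiplying $g$ by a constant, we can arrange that
$$v(g)=z_\alpha^2/4,\qquad\int gp>Kz_\alpha/\sqrt{\mathcal I}.$$
Now pass to scale $\sigma$, replacing $g(y)$ by $\sigma g(y/\sigma)$. Both relations are preserved, and $\int g^2p<c^2/2$ once $\sigma$ is small.

Let $Q_n$ be the law of the outputs
$$y_t=\varepsilon_t+n^{-1/2}g(\varepsilon_t),\qquad\varepsilon_t\text{ i.i.d. with density }p.$$
Condition on the magnitudes $|\varepsilon_t|$. Since $g$ is even, the values $n^{-1/2}g(\varepsilon_t)$ become fixed, while the noises remain independent and symmetric. By the law of large numbers, with probability tending to one these values are interpolated by some $f\in\mathcal F$ with $Lf>K\omega_L^*$. Distribution-free honesty therefore gives
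$$Q_n(U^+\le K\omega_L^*)\le\alpha+o(1).$$

For small $s$, the densities of $\varepsilon+sg(\varepsilon)$ are positive, smooth in $(s,y)$, and equal to $p$ outside a compact set. Their derivative at $s=0$ is $-(gp)'$. The family is thus differentiable in quadratic mean, with information $v(g)$. By (F4), under $f_*=0$,
$$\mathbb P(U^+\le K\omega_L^*)\le\Phi(-z_\alpha/2)+o(1).$$
Repeat the argument with $-g$ for $U^-$, and finish as in Theorem 1. ∎

Together, Theorems 4 and 5 characterize the bounded kernels for which distribution-free validity is asymptotically free.

## 6 Applications

### 6.1 Arbitrary Input Sequences

For a fixed target, no condition on the inputs is needed beyond the possibility of consistent inference.

**Corollary 1.** *Let $k$ be totally bounded, and let Assumptions 1–3 hold. Fix $L$ and any infinite input sequence. Exactly one of the following holds.*

*(a) $\omega_L(1)\to0$. Then Assumption 4 holds, and the intervals of Section 5.1 shrink with the optimal half-length $(1+o(1))\,\omega_L^*$.*

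*(b) No sequence of $\alpha$-honest intervals has length tending to zero in probability under $f_*=0$, even if $p$ is known.*

*Proof.* Suppose that $\omega_L(1)\to0$. Fix $r$, and let $f_n=f_{L,r}$ be the maximizer at sample size $n$. Assume that $\max_{t\le n}|f_n(x_t)|$ stays away from zero along a subsequence, and pass to a weak limit $f\in\mathcal F$.

Total boundedness makes the convergence uniform on $\mathcal X$, so $f(x_t)\ne0$ for some $t$. By Fatou's lemma, $\sum_{t\ge1}f(x_t)^2\le r^2$. Both $f$ and $-f$ are thus feasible in (2) for every $n$, which forces $Lf=0$. Weak convergence in $\mathcal H$ and in $\ell^2$ gives
$$\|f_n-f\|^2=\|f_n\|^2-\|f\|^2+o(1),$$
$$\sum_{t\le n}(f_n-f)(x_t)^2=\sum_{t\le n}f_n(x_t)^2-\sum_{t\ge1}f(x_t)^2+o(1).$$
For large $n$, the function $f_n-f$ therefore attains the positive maximum in (2) with both constraints slack. Scaling it up gives a contradiction. So Assumption 4 holds, and Theorems 1 and 4 apply.

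Otherwise, the decreasing sequence $\omega_L(1)$ has a positive limit. A weak limit $f$ of the maximizers has $Lf>0$ and $\sum_{t\ge1}f(x_t)^2\le1$. The Hellinger bound shows that the laws under $0$ and $sf$ are within total variation distance $s\sqrt{\mathcal I}/2$ for every $n$. For small $s>0$, any $\alpha$-honest interval therefore contains both $0$ and $sLf$ with probability at least $1-2\alpha-s\sqrt{\mathcal I}/2>0$ under $f_*=0$. ∎

### 6.2 Random Inputs

Let $k$ be continuous on a compact metric space, and let the inputs be i.i.d. from *any* distribution. Partition the space into finitely many measurable cells whose features have diameter at most $\rho$. Almost surely, there is $c>0$ such that every occupied cell eventually contains at least $cn$ inputs. Every function feasible in (2) then satisfies
$$\max_t|f(x_t)|\le\rho+r/\sqrt{cn}.$$
Since $\rho$ is arbitrary, Assumption 4 holds almost surely whenever $\log|\mathcal L_n|=o(n)$.

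In particular, we may take $\mathcal L_n=\{\phi_1,\dots,\phi_n\}$. Theorem 4 then covers all noise-free outputs simultaneously, and hence the ideal representation of Csáji and Kis (2019). The half-widths are asymptotically no larger than those of the Bonferroni band for Gaussian noise of known variance $1/\mathcal I$.

### 6.3 Simultaneous Bands

Suppose that $k(x,x)=1$ and that the features have an $n^{-1/2}$-net of size polynomial in $n$. This holds for Gaussian and Matérn kernels on bounded subsets of $\mathbb R^d$. Apply Theorem 3 at each net point, with $\beta$ equal to $\alpha$ divided by the size of the net. Give every other point the interval of its nearest net point, widened by $n^{-1/2}$ on each side.

The resulting band covers $f_*$ on all of $\mathcal X$ with probability at least $1-2\alpha$. The modulus $\omega_L(r)$ is $1$-Lipschitz in $L$, and $\omega_{\phi_x}(r)\ge n^{-1/2}$ for $r\ge1$. Under the noise condition of Theorem 3, with probability at least $1-\alpha$, the half-width at every $x$ is therefore at most
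$$C\,\omega_{\phi_x}\Big(M\sqrt{\log(n/\alpha)}\Big),$$
where $C$ depends only on the polynomial bounding the net size. This is the order of the fixed-design GP bound for sub-Gaussian noise (Vakili et al., 2021), obtained here without any moment assumption.

## 7 Conclusions

For totally bounded kernels, symmetry of the noise is enough to obtain finite-sample guarantees together with the asymptotic length available to an oracle. For every other bounded kernel, a signal can depend on the noise magnitudes in a way that no distribution-free method can rule out, and the oracle length is lost.

The results have several limits. Coverage allows each observation its own noise distribution, but the length bounds assume a common one. The sharp constant is asymptotic, and we have neither optimized the tuning exponents nor tested the method numerically. Sharp optimality is proved for single equal-tailed intervals, while for bands we match the Bonferroni benchmark. The optimal constants for bands and for input-dependent noise are not determined here.
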